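\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lp}{\underline{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LTLf}{LTL$_f$}

\begin{document}

\title[Nearly Instance-Optimal Abstractions]{Nearly Instance-Optimal High-Confidence Abstractions for Temporal Logic Control Under Unknown Disturbances}
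\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study temporal logic control of a known nonlinear system whose disturbance distribution is available only through i.i.d.\ samples. Gracia et al.\ build from such samples an uncertain Markov decision process (UMDP) that is a sound abstraction with confidence $1-\alpha$. We construct an abstraction that has the same guarantee and is also nearly as tight as possible on each individual instance. Assume that some admissible disturbance can drive each cell out of the safe set. Take any distribution-free procedure that uses $m$ samples and is sound for the same reach sets and confidence. With $m\cdot\mathrm{polylog}/\eps$ samples, our polynomial-time construction certifies a failure probability at most $1+\eps$ times the one certified by that procedure, at all initial states and over an unbounded horizon. This comparison fails with probability $O(M\alpha)$, where $M$ counts the state-action pairs of the product with the automaton, so it is a high-confidence result. It extends to competitors on arbitrary partitions when the dynamics are separable, the regions are polyhedral, the kernel is H\"older in total variation, and $\alpha$ is polynomially small. We also give systems on which the earlier abstraction needs a number of samples linear in the number of cells, while ours needs a polylogarithmic number. The logarithmic factors are large, and our results are theoretical.
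\end{abstract}

\maketitle

\section{Introduction}

A controller for a safety-critical stochastic system has to come with a lower bound on the probability that it completes its task. When the disturbance is known only through samples, one can obtain such a bound from an \emph{uncertain Markov decision process} (UMDP) whose sets of transition distributions contain the true ones with high confidence. Gracia, Laurenti, Mazo, Abate and Lahijanian \cite{source} do this for nonlinear systems and \emph{linear temporal logic over finite traces} (\LTLf) \cite{ltlf}. They prove that their abstraction is sound and that the resulting bound is valid \cite[Theorems 4.6 and 5.4]{source}. These theorems do not say how good the bound is. A statistical error is charged to each successor cell and to each cluster of cells, and the errors add up. This paper asks how large a bound a sound abstraction can extract from a given number of samples, and whether one construction attains it for every distribution.

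Our abstraction constrains the probabilities of nested clusters, namely the level sets of a value function learned from the data. The obstacle is that a value function can overfit its samples. The same samples serve all states, and the horizon is unbounded, so we cannot afford fresh data for each state or each step. We instead repeat a pessimistic value iteration on logarithmically many batches, and let a coin decide before each batch whether to reduce the pessimism. Each round halves the expected overfitting at every state.

We make four contributions. (i) We construct a sound UMDP whose certified bound is at least an explicit, data-independent benchmark, for any measurable dynamics (Theorems~\ref{thm:main} and~\ref{thm:synthesis}). (ii) If the disturbance can cause an exit from each cell and the confidence is high, we show that no sound abstraction on the same cells and successor model does appreciably better with polylogarithmically fewer samples. Under conditions on the dynamics and the kernel, the same holds for all certificates based on a one-step inequality, whatever partition they use (Theorem~\ref{thm:optimal}). (iii) We bound the statistical loss in the satisfaction probability itself, where \cite[Corollary 4.7]{source} bounds the error of single transitions (Corollary~\ref{cor:rate}). (iv) We prove that on some systems the abstraction of \cite{source} needs linearly many samples in the number of cells, for every fixed clustering, while ours needs polylogarithmically many (Proposition~\ref{prop:separation}).

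\paragraph{Related Work}
Sample-based abstractions have used intervals \cite{badings}, Wasserstein balls \cite{wasserstein}, two layers of intervals \cite{source}, and factored models \cite{factored}. For a known distribution, overlapping clusters and set-valued MDPs give tighter abstractions \cite{smdp}, and the latter are asymptotically optimal under refinement \cite{asymptotic}. The recent work \cite{ismdp} obtains asymptotic optimality from data, even for unknown dynamics, over a finite horizon. To our knowledge, no earlier abstraction has been compared with all sound ones at a finite sample size.

Adapting an uncertainty set to a value function is the idea of Petrik and Russel \cite{petrik}, whose guarantees are Bayesian. Van Parys, Mohajerin Esfahani and Kuhn \cite{vanparys} identify the least conservative data-driven bound for static problems in a large-deviations limit. Theorem~\ref{thm:optimal} is a dynamic, finite-sample result in that spirit, and it also rests on a change of measure.

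From the study of MDPs with a generative model we borrow two devices: concentration at a data-independent value function, and summation of variances along a trajectory \cite{azar}. The sharp policy guarantees of \cite{agarwal,li} use samples that are independent across states, which ours are not. Shared samples are treated in \cite{wang} for robust control with a prescribed ambiguity set, and in \cite{pla} by the monotone variance reduction of \cite{sidford}. With values scaled to $[0,1]$ and effective horizon $\tau$, the latter paper attains the minimax rate for accuracies up to $1/\tau$. Corollary~\ref{cor:rate} has no such restriction. Our coin flips are related to the random thresholds of replicable learning \cite{replicable}.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,a_t,w_t),
\end{equation}
with state $x_t\in\R^n$, input $a_t$ in a finite set $A$, and a known Borel map $f$. The disturbances $w_t$ are i.i.d.\ with an unknown law $P$ on a known Borel set $W\subseteq\R^d$. If nothing is known about the support, then $W=\R^d$. We do not need the Lipschitz assumption of \cite{source}. For a law $Q$ we write $Q[g]=\int g\,dQ$.

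\begin{assumption}
We are given $N$ independent samples from $P$.
\end{assumption}

Let $X\subset\R^n$ be a bounded Borel safe set and $L:\R^n\to2^{AP}$ a Borel labeling by finitely many atomic propositions. An \LTLf{} formula $\varphi$ is represented by a deterministic finite automaton (DFA) with states $Z$, transition function $\delta$, initial state $z_0$ and accepting set $Z_F$ \cite{ltlf}. A trajectory \emph{satisfies} $\varphi$ if it has a prefix that stays in $X$ and whose labels the DFA accepts. A \emph{strategy} $\sigma$ chooses each input from the past trajectory, and $P^\sigma_x[\varphi]$ denotes the probability of satisfaction from $x$.

\begin{problem}\label{prob}
Given the samples and $\alpha\in(0,1)$, find a strategy $\sigma$ and a function $\lp$ such that, with confidence $1-\alpha$, we have $P^\sigma_x[\varphi]\ge\lp(x)$ for all $x\in X$. In addition, $\lp$ should be nearly as large as the bound of any other sound abstraction.
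\end{problem}

Confidence refers to the samples and to the coin flips of the algorithm. Measurability is discussed in Appendix~\ref{app}.

\paragraph{Overview of the approach}
We define Bellman operators indexed by a radius, which measures their pessimism. At a fixed value function, replacing $P$ by an empirical law only shifts the radius slightly. We use this fact to learn a value function that nearly satisfies the true Bellman inequality, and we take its level sets as clusters. For optimality, we show that the pessimism of our operator is realized by laws that a competitor cannot rule out.

\section{Preliminaries on Uncertain Markov Decision Processes}

Fix a finite Borel partition $S$ of $\R^n$. It consists of the unsafe cell $s_\bot=\R^n\setminus X$ and of \emph{safe} cells, on each of which $L$ is constant. Let $J(x)$ be the cell of $x$, and set
\[
Y=(S\setminus\{s_\bot\})\times(Z\setminus Z_F),\qquad M=|S||Z||A|.
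\]
Let $\V$ be the set of \emph{value functions} $V:S\times Z\to[0,1]$ that equal $0$ on $\{s_\bot\}\times Z$ and $1$ on $(S\setminus\{s_\bot\})\times Z_F$. We write $V_z(s)=V(s,\delta(z,L(s)))$ for safe $s$, and $V_z(s_\bot)=0$. For $x\in X$ we put $V(x)=V_{z_0}(J(x))$.

\begin{definition}[Uncertain MDP]
A UMDP $\Gamma$ on $S$ assigns to each safe $s$ and each $a\in A$ a nonempty set $\Gamma_{s,a}$ of distributions on $S$. The cell $s_\bot$ is absorbing.
\end{definition}

\emph{Robust dynamic programming} (RDP) \cite{iyengar,source} starts from the function $p^0_\Gamma\in\V$ that vanishes on $Y$, and iterates
\[
p^{t+1}_\Gamma(s,z)=\max_{a\in A}\inf_{\gamma\in\Gamma_{s,a}}\gamma[(p^t_\Gamma)_z],\qquad (s,z)\in Y.
\]
The update is monotone and nonexpansive, so the iterates increase to a fixed point $p_\Gamma$. This is the bound that $\Gamma$ certifies.

\begin{definition}[Successor Models]
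For each safe $s$ and each $a$, the dynamics are described by a family $\F_{s,a}$ of maps from $W$ to nonempty subsets of $S$, in one of two ways.
\begin{itemize}
\item In the \emph{reach-set model}, $\F_{s,a}$ consists of one measurable map $F$ with $F(w)\supseteq\{J(f(x,a,w)):x\in s\}$.
\item In the \emph{pointwise model}, $\F_{s,a}=\{F_x:x\in s\}$, where $F_x(w)=\{J(f(x,a,w))\}$.
\end{itemize}
The \emph{growth number} $G$ is the maximum, over $s$, $a$ and $w_1,\dots,w_N\in W$, of the number of distinct tuples $(F(w_1),\dots,F(w_N))$ with $F\in\F_{s,a}$.
\end{definition}

The reach-set model is the one used in \cite{source,smdp}, and it always has $G=1$. In the pointwise model, $G$ is polynomial in $N$ for separable dynamics and polyhedral cells (Appendix~\ref{app}). Unless stated otherwise, our results hold for either model.

For a law $Q$ on $W$, let $\Gamma^Q_{s,a}$ be the set of laws of $\xi(w)$, $w\sim Q$, where $\xi$ is a measurable selection of some $F\in\F_{s,a}$. For every $x\in s$, the set $\Gamma^P_{s,a}$ contains the law $\gamma_{x,a}$ of $J(f(x,a,w))$ under $P$.

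\begin{definition}[Sound Procedure]
A possibly randomized map from samples to UMDPs $\Gamma$ is \emph{$\alpha$-sound} if, for every law $Q$ on $W$ and samples drawn from $Q$, with probability at least $1-\alpha$ we have $\Gamma^Q_{s,a}\subseteq\Gamma_{s,a}$ for all safe $s$ and all $a$.
\end{definition}

In the pointwise model this is exactly the conclusion of \cite[Theorem 4.6]{source}. In the reach-set model it also covers all transitions consistent with the reach sets, as do the bounds in \cite[Proposition 4.1]{source}.

\section{Data-driven UMDP Abstraction}

We use $K+1$ batches of $N_b$ samples, an accuracy $\eta$, and a radius $r$:
\begin{equation}\label{eq:param}
\begin{gathered}
K=\Big\lceil\log_2\frac{6MN^3}{\alpha}\Big\rceil,\qquad N_b=\Big\lfloor\frac N{K+1}\Big\rfloor,\\
\eta=3\sqrt{\frac{\ln(16(2K+1)M^2G/\alpha)}{N_b}},\qquad r=(2K+3)\eta.
\end{gathered}
\end{equation}
Throughout, $N$ is assumed large enough that $N_b\ge1$ and $r\le1/2$. With $\Lambda=\ln(MGN/\alpha)$, we then have
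\begin{equation}\label{eq:size}
r^2=O(\Lambda^4/N),\qquad \sin^2r\ge\sin^2\eta\ge\frac1{N_b}\ge\frac{K+1}N.
\end{equation}

\subsection{Data-Driven Cluster Probability Bounds}

We compare probabilities on the scale $\theta(p)=\arcsin\sqrt p$. For $\rho\in[0,\pi/2]$, let
\[
\psi_\rho(p)=\sin^2\big((\theta(p)-\rho)_+\big),
\]
which is nondecreasing in $p$ and nonincreasing in $\rho$. Since $\sin(u-\eta)\le\sin u\cos\eta$ for $\eta\le u\le\pi/2$,
\begin{equation}\label{eq:discount}
\psi_{\rho+\eta}\le\cos^2\eta\cdot\psi_\rho.
\end{equation}
For $g:S\to[0,1]$, let $\min_Fg$ denote the function $w\mapsto\min_{s'\in F(w)}g(s')$. Define a Choquet integral \cite{denneberg} and an operator on $\V$ by
\begin{align*}
\E^Q_\rho(F,g)&=\int_0^1\psi_\rho\big(Q\{\min\nolimits_Fg>t\}\big)\,dt,\\
T^Q_\rho V(s,z)&=\max_{a\in A}\inf_{F\in\F_{s,a}}\E^Q_\rho(F,V_z),\qquad(s,z)\in Y.
\end{align*}
We omit the superscript when $Q=P$.

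The operator is monotone in $V$. If $g\le g'+c$ with $c\ge0$, a shift of the integration variable gives $\E^Q_\rho(F,g)\le\E^Q_\rho(F,g')+c\,\psi_\rho(1)$. Thus for $\rho>0$ it is a contraction in the supremum norm, with modulus $\psi_\rho(1)=\cos^2\rho$. Let $V^\rho$ be the fixed point of $T_\rho$. Our benchmark is $V^r$, which does not depend on the samples.

The \emph{clusters} of $V\in\V$ are the members of
\[
\B(V)=\big\{\{s':V_z(s')>t\}:z\in Z,\ 0\le t<1\big\}.
\]
For each $z$ they form a chain of sets that omit $s_\bot$, so $|\B(V)|\le|S||Z|$. We call an empirical law $\hat P$ \emph{accurate for $V$} if
\[
\big|\theta(\hat P\{F\subseteq B\})-\theta(P\{F\subseteq B\})\big|\le\eta
\]
for all safe $s$, all $a$, all $F\in\F_{s,a}$ and all $B\in\B(V)$. Here $\{F\subseteq B\}$ stands for $\{w:F(w)\subseteq B\}$. The events $\{\min_FV_z>t\}$ have this form, so accuracy for $V$ implies
\begin{equation}\label{eq:shift}
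T_{\rho+\eta}V\le T^{\hat P}_\rho V\le T_{\rho-\eta}V\qquad(\eta\le\rho\le r).
\end{equation}

\begin{proposition}\label{prop:conc}
For each fixed $V\in\V$, the empirical law of $N_b$ independent samples from $P$ is accurate for $V$ with probability at least $1-\alpha/(4K+2)$.
\end{proposition}

\begin{proof}
Put $d(p,p')=|\theta(p)-\theta(p')|$ and $t=\eta/3$. By Jensen's inequality, the Bernoulli relative entropy satisfies
\[
\mathrm{kl}(p'\|p)\ge-2\ln\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)=-2\ln\cos d(p,p')\ge d(p,p')^2.
\]
Let $\hat p$ be the frequency of an event of probability $p$ in $N_b$ draws, with or without replacement. By \cite[Theorems 1 and 4]{hoeffding}, each of the events $\hat p\ge p'>p$ and $\hat p\le p'<p$ has probability at most $e^{-N_b\mathrm{kl}(p'\|p)}$. Hence
\begin{equation}\label{eq:single}
\Pr[d(\hat p,p)>t]\le2e^{-N_bt^2}.
\end{equation}
We now symmetrize as in \cite{vc}. Let $\hat P'$ come from an independent second batch. The right side of \eqref{eq:single} is at most $1/2$. So if an event $E=\{F\subseteq B\}$ has $d(\hat P(E),P(E))>3t$, then $d(\hat P(E),\hat P'(E))>2t$ with conditional probability at least $1/2$.

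Condition on the pooled $2N_b\le N$ samples. The events under consideration have at most $M^2G$ traces on them. For one trace, $d(\hat P(E),\hat P'(E))>2t$ forces one of the two frequencies to be farther than $t$ from the pooled frequency. Each batch is drawn from the pool without replacement, so this has probability at most $4e^{-N_bt^2}$. The total failure probability is at most $8M^2Ge^{-N_bt^2}=\alpha/(4K+2)$.
\end{proof}

\subsection{Learning the Clusters}

Proposition~\ref{prop:conc} does not apply to a function computed from the same batch. We can nevertheless trap such a function between two that are independent of the batch.

For $U\in\V$ and $\rho>0$, let $\Pi^Q_\rho U$ be the fixed point of the monotone contraction $V\mapsto\min(U,T^Q_\rho V)$. Iterating this map from $V$ gives
\begin{align}
V\le\min(U,T^Q_\rho V)&\implies V\le\Pi^Q_\rho U,\label{eq:sub}\\
V\ge\min(U,T^Q_\rho V)&\implies V\ge\Pi^Q_\rho U.\label{eq:super}
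\end{align}
Thus $\Pi_\rho U$ is the largest $V\le U$ with $V\le T_\rho V$. In particular, it is nonincreasing in $\rho$.

\begin{lemma}\label{lem:sandwich}
Let $U\in\V$ and $3\eta\le\rho\le r$. If $\hat P$ is accurate for $V^-=\Pi_\rho U$ and for $V^+=\Pi_{\rho-2\eta}U$, then $V^-\le\Pi^{\hat P}_{\rho-\eta}U\le V^+$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, we have $V^-=\min(U,T_\rho V^-)\le\min(U,T^{\hat P}_{\rho-\eta}V^-)$ and $V^+=\min(U,T_{\rho-2\eta}V^+)\ge\min(U,T^{\hat P}_{\rho-\eta}V^+)$. Apply \eqref{eq:sub} and \eqref{eq:super}.
\end{proof}

\begin{algorithm}[t]
\caption{Cluster learning}\label{alg}
\begin{algorithmic}[1]
\Require Empirical laws $\hat P_1,\dots,\hat P_K$ of the first $K$ batches
\State $U_0\gets$ the element of $\V$ equal to $1$ on $Y$;\quad $\rho_0\gets r$
\For{$k=1,\dots,K$}
\State $\rho_k\gets\rho_{k-1}$ or $\rho_{k-1}-2\eta$, according to a fresh fair coin
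\State $V\gets U_{k-1}$
\State repeat $N$ times: $V\gets\min\big(U_{k-1},T^{\hat P_k}_{\rho_k-\eta}V\big)$
\State $U_k\gets V$
\EndFor
\State \Return $U_K$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} applies this step $K$ times. Note that $\rho_k\ge3\eta$ for all $k\le K$. We measure the overfitting of $U_k$ by the \emph{deficit}
\[
D_k=U_k-\Pi_{\rho_k}U_k\ge0,
\]
which is the amount by which $U_k$ must be lowered to satisfy the true Bellman inequality. The two outcomes of the coin trap $U_k$ in two adjacent intervals, whose lengths sum to at most $D_{k-1}$. This gives the central estimate of the paper.

\begin{lemma}[Halving]\label{lem:halving}
With probability at least $1-\alpha/2-2K\alpha/(4K+2)$, we have $U_K\ge V^r$ and $D_K\le N^{-3}$.
\end{lemma}

\begin{proof}
Let $V^-_k=\Pi_{\rho_k}U_{k-1}$ and $V^+_k=\Pi_{\rho_k-2\eta}U_{k-1}$. Both are independent of batch $k$. Let $H_k$ be the event that $\hat P_i$ is accurate for $V^-_i$ and $V^+_i$ for all $1\le i\le k$. By Proposition~\ref{prop:conc}, $H_K$ fails with probability at most $2K\alpha/(4K+2)$.

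The inner iteration starts above its fixed point and therefore stays above it. By \eqref{eq:size}, its final error is at most $\cos^{2N}\eta\le2^{-K}$. Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:trap}
V^-_k\le U_k\le V^+_k+2^{-K}\qquad\text{on }H_k.
\end{equation}
We have $V^r=T_rV^r\le T_{\rho_k}V^r$. So $V^r\le U_{k-1}$ implies $V^r\le V^-_k$ by \eqref{eq:sub}. Induction yields $V^r\le U_K$ on $H_K$.

On $H_k$ we also have $V^-_k\le\min(U_k,T_{\rho_k}V^-_k)$, and hence $V^-_k\le\Pi_{\rho_k}U_k$. Together with \eqref{eq:trap}, this gives
\[
D_k\mathbf 1_{H_k}\le(V^+_k-V^-_k)\mathbf 1_{H_{k-1}}+2^{-K}.
\]
Condition on the first $k-1$ rounds, and write $\rho=\rho_{k-1}$ and $U=U_{k-1}$. The average of $V^+_k-V^-_k$ over the $k$th coin is
\[
\tfrac12\big(\Pi_{\rho-2\eta}U-\Pi_\rho U\big)+\tfrac12\big(\Pi_{\rho-4\eta}U-\Pi_{\rho-2\eta}U\big)
\le\tfrac12\big(U-\Pi_\rho U\big)=\tfrac12D_{k-1}.
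\]
For each $y\in Y$, the numbers $e_k=\mathbb E[D_k(y)\mathbf 1_{H_k}]$ thus satisfy $e_0\le1$ and $e_k\le e_{k-1}/2+2^{-K}$. Hence $e_K\le3\cdot2^{-K}$. By Markov's inequality and a union bound over $Y$, the probability that $H_K$ holds and $\max D_K>N^{-3}$ is at most $3MN^32^{-K}\le\alpha/2$.
\end{proof}

The last batch is used to bound the probabilities of the learned clusters.

\begin{definition}[UMDP Abstraction]\label{def:abs}
Let $U=U_K$, and let $\hat P$ be the empirical law of batch $K+1$. The set $\Gamma_{s,a}$ consists of the distributions $\gamma$ on $S$ for which some $F\in\F_{s,a}$ satisfies
\begin{equation}\label{eq:Gamma}
\gamma(B)\ge\psi_\eta\big(\hat P\{F\subseteq B\}\big)\qquad\text{for all }B\in\B(U).
\end{equation}
For $y\in Y$, let $\sigma(y)$ be a maximizing action in $T^{\hat P}_\eta U(y)$. Let $\lp\in\V$ equal $(U-N^{-2})_+$ on $Y$.
\end{definition}

In the reach-set model, $\Gamma_{s,a}$ is a polytope cut out of the simplex by at most $|S||Z|$ cluster constraints. So $\Gamma$ is a multi-interval MDP in the sense of \cite{smdp}.

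\begin{theorem}[Soundness and Tightness of UMDP Abstraction]\label{thm:main}
For every law $P$, with probability at least $1-\alpha$ the following hold together.
\begin{enumerate}
\item[(i)] $\Gamma^P_{s,a}\subseteq\Gamma_{s,a}$ for all safe $s$ and all $a$. In particular, $\gamma_{x,a}\in\Gamma_{s,a}$ for all $x\in s$.
\item[(ii)] $\lp(y)\le\cos^2\eta\cdot\gamma[\lp_z]$ for all $y=(s,z)\in Y$ and $\gamma\in\Gamma_{s,\sigma(y)}$.
\item[(iii)] $\lp\ge V^r-N^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The last batch is independent of $U$. By Proposition~\ref{prop:conc} and Lemma~\ref{lem:halving}, with probability at least $1-\alpha$ the conclusions of that lemma hold and $\hat P$ is accurate for $U$. We work on this event, on which (iii) is immediate.

If $\gamma$ is the law under $P$ of a selection of $F$, then $\gamma(B)\ge P\{F\subseteq B\}\ge\psi_\eta(\hat P\{F\subseteq B\})$ for all $B\in\B(U)$. This proves (i).

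For (ii), put $\beta=\cos^2\eta$. Using $\rho_K\ge3\eta$, \eqref{eq:discount} and \eqref{eq:shift}, we obtain on $Y$
\[
U-N^{-3}\le\Pi_{\rho_K}U\le T_{\rho_K}\Pi_{\rho_K}U\le T_{3\eta}U\le\beta\,T_{2\eta}U\le\beta\,T^{\hat P}_\eta U.
\]
For $\gamma\in\Gamma_{s,\sigma(y)}$, integrating \eqref{eq:Gamma} over the level sets of $U_z$ gives $\gamma[U_z]\ge T^{\hat P}_\eta U(y)$. Since $(1-\beta)N^{-2}\ge N^{-3}$ by \eqref{eq:size}, it follows that
\[
U(y)-N^{-2}\le\beta\,\gamma[U_z-N^{-2}]\le\beta\,\gamma[\lp_z].
\]
The right side is nonnegative, so (ii) follows.
\end{proof}

In the reach-set model, one evaluates $\E^{\hat P}_\rho(F,g)$ by sorting the $N_b$ sampled values of $\min_Fg$ in decreasing order and giving the $i$th the weight $\psi_\rho(i/N_b)-\psi_\rho((i-1)/N_b)$. Given the reach sets and these weights, the construction takes $O(MN^2(|S|+\log N))$ arithmetic operations. We make no claim about running time in the pointwise model.

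\begin{remark}[Constants]\label{rem:const}
The schedule \eqref{eq:param} is chosen for the worst case. For $M=10^6$ and $\alpha=10^{-9}$, the condition $r\le1/2$ requires more than $10^{10}$ samples, well beyond the experiments in \cite{source}. Part (i), however, uses only that $U$ is independent of the last batch. Any cheaper schedule therefore still yields a sound UMDP.
\end{remark}

\section{Strategy Synthesis}

Along a trajectory of System~\eqref{eq:sys}, let $y_t$ consist of the cell $J(x_t)$ and the DFA state reached after reading $L(x_0),\dots,L(x_t)$. Let $\nu$ be the first time at which $y_t\notin Y$. The trajectory satisfies $\varphi$ exactly when $\nu<\infty$ and $x_\nu\in X$. We refine $\sigma$ to the system by applying $a_t=\sigma(y_t)$ for $t<\nu$, and any input afterwards.

\begin{theorem}[Strategy Synthesis]\label{thm:synthesis}
On the event of Theorem~\ref{thm:main}, we have $p_\Gamma\ge\lp$, and
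\[
P^\sigma_x[\varphi]\ge\lp(x)\ge V^r(x)-N^{-2}\qquad\text{for all }x\in X.
\]
\end{theorem}

\begin{proof}
Let $\beta=\cos^2\eta<1$. By (ii) and the fixed-point equation of $p_\Gamma$, the number $\mu=\max(\lp-p_\Gamma)_+$ satisfies $\mu\le\beta\mu$, so $\mu=0$. By (i) and (ii), the process $\beta^{t\wedge\nu}\lp(y_{t\wedge\nu})$ is a bounded submartingale that starts at $\lp(x)$. Its limit is at most $1$, and is $0$ unless $\varphi$ is satisfied. Taking expectations gives the first inequality. The second is (iii).
\end{proof}

\subsection{Optimality Among Sound Abstractions}

We turn to the second requirement of Problem~\ref{prob}. The comparison class is wider than that of UMDP abstractions.

\begin{definition}[Certificates]
A \emph{cell certificate} is a pair $V'\in\V$, $\sigma':Y\to A$. It is \emph{valid for $Q$} if
\begin{equation}\label{eq:cell}
V'(s,z)\le Q[\min\nolimits_FV'_z]\qquad\text{for all }(s,z)\in Y,\ F\in\F_{s,\sigma'(s,z)}.
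\end{equation}
A \emph{state certificate} is a Borel function $V':\R^n\times Z\to[0,1]$ that vanishes outside $X\times Z$, together with a map $\sigma':X\times Z\to A$. Writing $x'=f(x,\sigma'(x,z),w)$, we call it \emph{valid for $Q$} if
\begin{equation}\label{eq:state}
V'(x,z)\le\int V'\big(x',\delta(z,L(x'))\big)\,Q(dw)\qquad\text{for all }x\in X,\ z\notin Z_F.
\end{equation}
Its bound at $x$ is $V'(x)=V'(x,\delta(z_0,L(x)))$. A possibly randomized procedure is \emph{$\alpha$-valid} if, for every law $Q$ on $W$ and samples drawn from $Q$, its output is valid for $Q$ with probability at least $1-\alpha$.
\end{definition}

An $\alpha$-sound procedure on $S$ yields an $\alpha$-valid one with cell certificates: take the RDP value and a maximizing action. In the same way, a procedure that is sound in the sense of \cite{source} on any finite partition, even one chosen from the data, yields state certificates. Supermartingale methods \cite{rasm} also verify inequalities of the form \eqref{eq:state}. A procedure may depend on $f$ and $\varphi$, and may even be designed for the particular law $P$, as long as it is valid for all laws.

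\begin{assumption}\label{ass:exit}
For each safe $s$ and each $a$, there is $w_{s,a}\in W$ with $s_\bot\in F(w_{s,a})$ for all $F\in\F_{s,a}$.
\end{assumption}

The point $w_{s,a}$ need not lie in the support of $P$. The assumption says only that an exit cannot be excluded before seeing data. It holds, for example, for additive noise with $W=\R^n$ and a drift that is bounded on $X$. We set
\[
\ell=\ln(1+r^{-2})\ge1,\qquad
\Delta=\max_{s\ne s_\bot,\ a\in A,\ B\subseteq S}\ \sup_{x,x'\in s}|\gamma_{x,a}(B)-\gamma_{x',a}(B)|.
\]

\begin{theorem}[Instance Optimality]\label{thm:optimal}
Let Assumption~\ref{ass:exit} hold. Let $\alpha\le e^{-2}$, $\eps\in(0,1]$ and $m\ge1$ satisfy
\begin{equation}\label{eq:budget}
12\,m\,r^2\ln(1/\alpha)\,(\ell+10/\eps)\le1.
\end{equation}
For this it suffices that $N\ge Cm\Lambda^5(\Lambda+1/\eps)$, with an absolute constant $C$. Let $P$ be any law, and let $V'$ be returned by any $\alpha$-valid procedure from $m$ samples of $P$. Then
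\begin{equation}\label{eq:ratio}
1-\lp(x)\le(1+\eps)\big(1-V'(x)\big)\qquad\text{for all }x\in X
\end{equation}
holds
\begin{enumerate}
\item[(a)] with probability at least $1-(1+8M)\alpha$, if the procedure returns cell certificates;
\item[(b)] with probability at least $1-(1+8MG)\alpha$, if it returns state certificates, $\lp$ is computed in the pointwise model, and $\Delta\le1/N$.
\end{enumerate}
The two sets of samples need not be independent.
\end{theorem}

Part (a) requires no regularity of $P$. To apply (b), fix a separable system with polyhedral regions whose kernel under $P$ is H\"older in $x$ for the total variation distance. A grid with polynomially many cells in $N$ gives $\Delta\le1/N$, and then $MG=N^{O(1)}$. So the overhead is polylogarithmic in $N/\alpha$ for fixed $\eps$, and (b) is informative once $\alpha\le N^{-c}$, with $c$ depending on the system.

The proof uses two lemmas. From here to the end of the section, $V$ denotes $V^r$.

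\begin{lemma}\label{lem:test}
For every $y=(s,z)\in Y$ and $a\in A$, some $F\in\F_{s,a}$ satisfies
\begin{equation}\label{eq:test}
\E_{2r}(F,V_z)\le V(y)+r^2.
\end{equation}
In the pointwise model with $\Delta\le1/N$, every $F\in\F_{s,a}$ does.
\end{lemma}

\begin{proof}
We have $\inf_F\E_r(F,V_z)\le V(y)$ and $\E_{2r}\le\E_r$, which proves the first claim. For $u,u'\in[0,\pi/2]$,
\[
|\sin^2u-\sin^2u'|=\sin|u-u'|\,\sin(u+u')\ge\sin^2(u-u').
\]
Thus $|p-p'|\le1/N\le\sin^2r$ implies $|\theta(p)-\theta(p')|\le r$, and so $\psi_{2r}(p)\le\psi_r(p')$. Hence $\E_{2r}(F_x,V_z)\le\E_r(F_{x'},V_z)$ for all $x,x'\in s$. Now take the infimum over $x'$.
\end{proof}

The next lemma shows that a small reweighting of $P$ accounts for the pessimism of $\E_{2r}$.

\begin{lemma}\label{lem:tilt}
Let $g:S\to[0,1]$, $h=\min_Fg$ and $b\ge r/2$. There is a function $v$ on $W$ with
\[
P[v]=0,\qquad|v|\le2r/b,\qquad P[v^2]\le8r^2\ell,
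\]
such that $P[(1-v)h]\le\E_{2r}(F,g)+4r^2+4rb$.
\end{lemma}

\begin{proof}
Since $(u-u')_+^2\ge u^2-2uu'$ for $u,u'\ge0$,
\[
\psi_{2r}(p)=\big(\sqrt p\cos2r-\sqrt{1-p}\,\sin2r\big)_+^2\ge p-4r^2-4r\sqrt{p(1-p)}.
\]
Let $\Phi(p)=4r\big(\sqrt{p(1-p)+b^2}-b\big)$. Then $\Phi(0)=\Phi(1)=0$ and
\begin{equation}\label{eq:Phi}
p-\Phi(p)\le\psi_{2r}(p)+4r^2+4rb.
\end{equation}
The derivative $\Phi'(p)=2r(1-2p)/\sqrt{p(1-p)+b^2}$ satisfies $|\Phi'|\le2r/b$ and
\[
\int_0^1\Phi'(p)^2\,dp\le8r^2\int_0^{1/2}\frac{1-2p}{p(1-p)+b^2}\,dp=8r^2\ln\Big(1+\frac1{4b^2}\Big)\le8r^2\ell.
\]
Let $h_1>h_2>\cdots$ be the finitely many values that $h$ takes with positive probability. Put $p_0=0$ and $p_i=P\{h\ge h_i\}$. On $\{h=h_i\}$, let $v$ be the average of $\Phi'$ over $[p_{i-1},p_i]$, and let $v=0$ elsewhere. The three properties of $v$ follow, the last by Jensen's inequality. Moreover, $P[v\mathbf 1_{\{h>t\}}]=\Phi(P\{h>t\})$. Apply \eqref{eq:Phi} with $p=P\{h>t\}$ and integrate over $t\in[0,1]$.
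\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The sufficient condition on $N$ follows from \eqref{eq:size}, which also gives $\ell=O(\Lambda)$. Put
\[
j=\ln(1/\alpha)\ge2,\qquad\eps'=\eps/3,\qquad q=20jr^2/\eps'.
\]
Condition \eqref{eq:budget} reads $m(2q+12jr^2\ell)\le1$. In particular, $q\le1/2$ and $1/N\le r^2\le\eps'$.

\emph{Step 1: finitely many alternative laws.} For each $y=(s,z)\in Y$ and each $a$, we choose \emph{test maps} in $\F_{s,a}$ that satisfy \eqref{eq:test}. In case (a) we choose one, by Lemma~\ref{lem:test}. In case (b) all maps qualify, and we choose a maximal family with $P\{F\ne F'\}>r^2$ for distinct members. Such a family has at most $G$ members. Otherwise, $N$ samples from $P$ would distinguish $G+1$ of them with probability at least $1-G^2e^{-Nr^2}$, which is positive by \eqref{eq:param}. That contradicts the definition of $G$.

For each test map $F$, apply Lemma~\ref{lem:tilt} with $g=V_z$ and $b=4jr$. We obtain $|v|\le1/(2j)$ and, for $h=\min_FV_z$,
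\begin{equation}\label{eq:bad}
P[(1-v)h]\le V(y)+r^2+18jr^2.
\end{equation}
Let $Q$ be the sum of the measure $(1-q)(1-v)P$ and an atom of mass $q$ at $w_{s,a}$. This is a probability law on $W$. We have defined at most $M$ such laws in case (a), and at most $MG$ in case (b). None depends on the samples.

\emph{Step 2: the competitor cannot exclude these laws.} For $|u|\le1/(2j)$ we have $(1-u)^{-j-1}\le e^{(j+1)/(2j-1)}\le3$. Taylor's theorem then gives $(1-u)^{1-j}\le1+(j-1)u+\frac32j^2u^2$. Since $dP/dQ\le1/((1-q)(1-v))$,
\[
P\big[(dP/dQ)^{j-1}\big]\le(1-q)^{-j}(1+12j^2r^2\ell)\le\exp\big(j(2q+12jr^2\ell)\big)\le e^{j/m}.
\]
Let $E$ be the event, in the competitor's samples and random seed, that its output is not valid for $Q$. It has probability at most $\alpha$ when the samples come from $Q$. By H\"older's inequality, its probability when they come from $P$ is at most
\[
\alpha^{1-1/j}\,P\big[(dP/dQ)^{j-1}\big]^{m/j}\le e^2\alpha<8\alpha.
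\]
By a union bound, with the probability stated in the theorem, the output is valid for all laws of Step 1 and the event of Theorem~\ref{thm:main} holds. We assume both from now on.

\emph{Step 3: comparison.} Let $\bar V=\eps'+(1-\eps')V$. In case (b), regard it as a function of $(x,z)$ through $J$. Let $\mu=\sup(V'-\bar V)_+$. At unsafe and accepting states, $V'\le\bar V$. Take any other state, lying in $y=(s,z)\in Y$, and let $a$ be the action that $\sigma'$ prescribes there.

In case (a), let $F$ be the test map of $(y,a)$, and put $\tilde h=h$. In case (b), where the state is $(x,z)$, choose a test map with $P\{F\ne F_x\}\le r^2$, and put $\tilde h=\min_{F_x}V_z$. Since $0\le1-v\le5/4$, inequality \eqref{eq:bad} gives in both cases
\[
P[(1-v)\tilde h]\le V(y)+20jr^2=V(y)+q\eps'.
\]
Now apply \eqref{eq:cell} or \eqref{eq:state} with the law $Q$ of this test map. The integrand vanishes at $w_{s,a}$, and it is everywhere at most $\eps'+(1-\eps')\tilde h+\mu$. So the value of $V'$ at our state is at most
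\[
(1-q)\big(\eps'+(1-\eps')(V(y)+q\eps')+\mu\big)\le\bar V(y)+(1-q)\mu.
\]
Therefore $\mu\le(1-q)\mu$, which forces $\mu=0$. Equivalently, $1-V'\ge(1-\eps')(1-V)$.

\emph{Step 4: conclusion.} On $Y$ we have $V\le\cos^2r$, so $1-V\ge1/N$. Theorem~\ref{thm:main}(iii) gives
\[
1-\lp\le\Big(1+\frac1N\Big)(1-V)\le\frac{1+\eps'}{1-\eps'}\,(1-V')\le(1+\eps)(1-V').
\]
At accepting states $\lp=1$, and \eqref{eq:ratio} is trivial.
\end{proof}

\begin{remark}
Some restriction on $M\alpha$ is needed. Suppose that action $a\in A=\{1,\dots,|A|\}$ leaves $X$ if $w=a$ and completes the task otherwise. A procedure that picks $a$ uniformly and claims the bound $(1-1/(\alpha|A|))_+$ is $\alpha$-valid, by Markov's inequality. Since $1-\lp\ge N^{-2}$ on $Y$, inequality \eqref{eq:ratio} fails when $\alpha|A|>2N^2$. Note also that the theorem does not cover bounds that lack a one-step inequality, such as Monte Carlo estimates from a single initial state.
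\end{remark}

\subsection{Sample Complexity}

We next compare $\lp$ with what could be achieved if $P$ were known.

\begin{corollary}\label{cor:rate}
On the event of Theorem~\ref{thm:main}, for all $x\in X$ and $\tau\ge1$,
\begin{equation}\label{eq:rate}
\sqrt{1-\lp(x)}\le\sqrt{1-p}+10\,r\sqrt{\ell\tau}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\tau$ is an integer and $p=p^\tau_{\Gamma^P}(x)$ is the $\tau$-step RDP value of the abstraction built from the true law;
\item[(b)] the model is pointwise, $\Delta\le1/N$, and $p$ is the probability that System~\eqref{eq:sys}, started at $x$ under any strategy, satisfies $\varphi$ by a stopping time of mean at most $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\lambda\in(0,1)$. The function $\chi(u)=u+\lambda u(1-u)$ is increasing and $2$-Lipschitz on $[0,1]$. Let $F$ satisfy \eqref{eq:test}, let $h=\min_FV_z$, and let $\varsigma^2$ be the variance of $h$ under $P$. Lemma~\ref{lem:tilt} with $b=r/2$ and the Cauchy--Schwarz inequality give $P[h]\le V(y)+7r^2+r\sqrt{8\ell}\,\varsigma$. Hence
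\begin{equation}\label{eq:drift}
\begin{aligned}
P[\chi(h)]=\chi(P[h])-\lambda\varsigma^2
&\le\chi(V(y))+14r^2+2r\sqrt{8\ell}\,\varsigma-\lambda\varsigma^2\\
&\le\chi(V(y))+22r^2\ell/\lambda.
\end{aligned}
\end{equation}
Put $\kappa=22r^2\ell\tau$. We claim that $p\le\chi(V(x))+\kappa/\lambda$. In case (a), for each action take $F$ from Lemma~\ref{lem:test} and a selection of $F$ that minimizes $V_z$. Induction with \eqref{eq:drift} then gives $p^t_{\Gamma^P}\le\chi(V)+22r^2\ell t/\lambda$. In case (b), \eqref{eq:drift} holds for every state and action. So $\chi(V(y_t))-22r^2\ell t/\lambda$, stopped at $\nu$, is a supermartingale with bounded increments, and optional stopping proves the claim.

It follows that $(1-\lambda)(1-V(x))\le1-p+\kappa/\lambda$, that is,
\[
1-V(x)\le\frac{1-p+\kappa}{1-\lambda}+\frac\kappa\lambda.
\]
Minimizing over $\lambda$ yields $\sqrt{1-V(x)}\le\sqrt{1-p+\kappa}+\sqrt\kappa\le\sqrt{1-p}+2\sqrt\kappa$. Passing from $V$ to $\lp$ adds at most $1/N\le r/2$, and $2\sqrt{22}+1/2<10$.
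\end{proof}

Up to powers of $\Lambda$, therefore, $\tau/\epsilon^2$ samples give $\lp(x)\ge p-\epsilon$ for any $\epsilon\in(0,1)$. If $1-p\le\epsilon$, then $\tau/\epsilon$ samples suffice. The algorithm does not need to know $\tau$, and Assumption~\ref{ass:exit} is not used.

\section{Case Study: Issues of Abstractions with Fixed Clusters}

Our clusters depend on the formula, and on what the samples reveal about the other cells. Two examples show that neither dependence can be dropped. Call a procedure \emph{formula-blind} if it is not told $\varphi$. Call it \emph{local} if $\Gamma_{s,a}$ depends on the samples only through their norms and their reach sets from $(s,a)$. The abstraction of \cite[Definition 4.5]{source} is local for every clustering fixed before sampling. Any method that builds its UMDP before looking at the DFA is formula-blind.

\begin{proposition}\label{prop:separation}
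For each $k\ge1$ and each of these two classes, there is a system with one action and $O(k)$ cells that has the following property. For every $\alpha$-sound procedure of the class, returning $\Gamma'$ from $m$ samples, there are a formula with $|Z|\le4$, a law $P$ and a state $x$ such that:
\begin{enumerate}
\item[(i)] $p_{\Gamma'}(x)\le m/k$ with probability at least $1-2\alpha-e^{-k/18}$;
\item[(ii)] $\lp(x)\ge1/4$ with probability at least $1-\alpha$, for some $N=O(\ln^4(2k/\alpha))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split $[0,2k)$ into unit cells $s_{i,0},s_{i,1}$, $1\le i\le k$. For $c\in\{0,1\}^k$, let $\gamma_c$ be uniform on the cells $s_{i,c_i}$, and let $P_c$ be uniform on their midpoints. Let $b\in\{0,1\}^k$.

For formula-blind procedures, take $X=[0,2k)$, $W=\R$, $f(x,a,w)=w$, and the law $P_c$. Give each cell its own proposition, and let $\varphi$ require that the next state lie in $\bigcup_is_{i,b_i}$. Fix any initial state $x\in X$.

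For local procedures, add a start cell, which contains $x$, and an absorbing goal cell. Let $\varphi$ require reaching the goal. Take $w=(w_0,\dots,w_k)\in[0,2k)\times\{\pm1\}^k$. The start cell is mapped to $w_0$. The cell $s_{i,u}$ is mapped to the goal if $w_i=(-1)^u$, and out of $X$ otherwise. Under the law $P$, we have $w_0\sim P_c$ and $w_i=(-1)^{b_i}$.

In both systems, the probability of satisfying $\varphi$ within two steps is the fraction of indices with $b_i=c_i$. Draw $b$ and $c$ independently and uniformly. By Hoeffding's inequality, this fraction is at least $1/3$ except with probability $e^{-k/18}$.

In both cases, the set $\Gamma'_{J(x),a}$ is determined by the procedure's seed and the $m$ draws from $P_c$. These draws reveal $c_i$ on a set $I$ of at most $m$ indices. Put $c'_i=c_i$ for $i\in I$, and $c'_i=1-b_i$ otherwise. Given the draws, $c'$ and $c$ have the same distribution. Soundness therefore implies $\gamma_{c'}\in\Gamma'_{J(x),a}$ with probability at least $1-\alpha$.

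A first move to a cell $s_{i,1-b_i}$ leads to RDP value $0$. In the first system, this is because the DFA rejects. In the second, it holds with probability at least $1-\alpha$, because a sound UMDP contains the true transition from that cell to $s_\bot$. On these events $p_{\Gamma'}(x)\le|I|/k\le m/k$. By averaging, (i) holds for some pair $(b,c)$ that agrees in at least $k/3$ indices.

Finally, the successor cell does not depend on the position within a cell. So the two successor models coincide, and $G=1$. Apply Corollary~\ref{cor:rate}(a) with $\tau=2$ and $p\ge1/3$. It gives $\lp(x)\ge1/4$ once $r$ is below an absolute constant, and (ii) follows from \eqref{eq:size}.
\end{proof}

\section{Conclusion}

Learning the clusters of a UMDP from data preserves the soundness guarantee of \cite{source} and adds a guarantee of tightness. At high confidence, and when exits cannot be excluded in advance, the resulting bound nearly matches that of every sound abstraction with the same successor model, at a polylogarithmic cost in samples. We do not know the smallest possible cost, and we have not tested the method numerically. Reducing the number of rounds in Algorithm~\ref{alg} is the main step towards making the guarantee useful at practical sample sizes.

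\appendix

\section{Measurability and the Growth Number}\label{app}

Since $f$ is Borel, the set of $w$ for which an exact reach set meets a given cell is a projection of a Borel set. In the pointwise model, the same holds for the set of batches on which a given tuple of cells occurs, and for the set of batches on which some $F_x$ violates accuracy. These sets are analytic, hence universally measurable, and we work with completed measures. Over-approximations of reach sets, and the soundness and validity events of competing procedures, are assumed measurable in this sense. An empirical operator depends on its batch only through the tuples that occur. So each $U_k$ takes finitely many values, and conditioning on it is elementary.

We call the dynamics \emph{separable} if
\[
f(x,a,w)=g_0(a,w)+\sum_{i=1}^{n_0}\phi_i(x,a)\,g_i(a,w)
\]
for Borel scalar functions $\phi_i$ and Borel vector functions $g_i$. This includes additive noise with any drift, and the unicycle and heating models of \cite{source}. Suppose that every cell is a union of faces of an arrangement of $H$ hyperplanes. For fixed $a$ and $w_1,\dots,w_N$, the tuple of successor cells is determined by the signs of $NH$ affine functions of $\phi(x,a)\in\R^{n_0}$. By the standard count of faces of an arrangement \cite{edelsbrunner}, there are at most $\sum_{i\le n_0}2^i\binom{NH}i$ sign vectors. Hence $G\le(2NH+1)^{n_0}$.

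\end{document}
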